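# Lower Bounds and Adaptive Methods for Multi-Round One-Bit Compressed Sensing with Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive one-bit compressed sensing, $m$ measurements of a $K$-sparse vector in the unit ball of $\mathbb R^n$ are compared with thresholds that are revised over $T$ rounds. This paper determines, for Gaussian matrices, how small the final error can be. Let $L=\ln(en/K)$ and $D=K+KL/T$. Suppose that $K\ge 2\min\{T,L\}$ and $D\le m\le K^{1-\gamma}n^{\gamma}$ for a fixed $\gamma<1$. We prove that no thresholds and no decoder achieve worst-case error below $(cD/m)^T$, where $c>0$ depends only on $\gamma$. A method with Cauchy dithers attains $(CD/m)^T$ for each signal with high probability. It does so throughout this range if every round uses new measurements, and for $m\ge CKL$ if the same measurements are re-quantized. In these cases the number of bits needed for error $\varepsilon$ is of order $(KL+KT)\varepsilon^{-1/T}$. The method is not computationally efficient. An example shows that specially designed matrices can beat the lower bound.

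## I. Introduction

One-bit compressed sensing [2] seeks a sparse vector $x$ from the bits $\operatorname{sign}(Ax-\tau)$. Fang, Shen and Li [1] bounded the reconstruction error by a multiple of $\|\tau-Ax\|_2$, under conditions on $A$ and on the signs of this deviation. Since $Ax$ is unknown, they proposed to quantize it repeatedly, centering the thresholds at the latest estimate and shrinking a random dither. Their experiments show rapid progress within a few rounds. This raises the question of how close any such procedure can get in $T$ rounds.

Several works bear on this question. Kamilov et al. [3] adapt thresholds in a Bayesian model. Baraniuk et al. [4] prove that each new batch of $O(K\log(n/K))$ Gaussian measurements can halve the error, uniformly and in polynomial time. For a single round, the error $K/m$ is attainable up to logarithmic factors that include $\log(n/K)$ [6], [8], [9]. The known lower bound for exactly sparse signals is of order $K/m$, and it comes from counting the cells of a hyperplane arrangement [5]–[7]. Recent stronger lower bounds [10] concern approximately sparse signals and nonadaptive thresholds.

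Repeating these arguments over $T$ rounds leaves a gap. Counting permits a contraction of order $K/m$ per round, as if the support had to be paid for only once. The upper bounds charge $K\log(n/K)/m$, as if it had to be found again in every round.

In this paper we close this gap for Gaussian matrices, in the parameter range of Corollary 1. The optimal contraction per round is of order
$$
\frac Km\left(1+\frac{\ln(en/K)}{T}\right).\tag{1}
$$
The reason is that a signal can release its support in about $T$ installments, each at the scale of the current error. Our lower bound shows that no threshold design avoids this cost. Our adaptive method shows that no signal costs more.

The proofs borrow several ideas. The hard signals are built from sparse superposition codes [11], stacked at geometrically decreasing scales as in [12]. The induction is a form of round elimination [13], and its occasional skipping of a scale resembles the simulation in [14]. Lemma 1 is a list-decoding argument for random codes [15], and Lemma 3 uses double sampling [16].

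Section II defines the model, and Section III states the results. Section IV proves the lower bound. Section V presents and analyzes the adaptive method. Section VI gives the example, and Section VII concludes.

## II. Problem Formulation

Write $\|\cdot\|$ for the Euclidean norm, and let
$$
\mathcal X=\{x\in\mathbb R^n:\|x\|_0\le K,\ \|x\|\le1\},\qquad L=\ln\frac{en}{K},\qquad D=K+\frac{KL}{T}.
$$
In round $t=1,\dots,T$, a *scheme* chooses $\tau^{(t)}\in\mathbb R^m$ and receives
$$
b^{(t)}=\operatorname{sign}(A^{(t)}x-\tau^{(t)}).
$$
The sign is $1$ for positive numbers and $-1$ otherwise. After the last round, the scheme outputs $\hat x$. Its choices may depend on all the matrices, all earlier bits and private randomness.

A *Gaussian* matrix has independent $N(0,1)$ entries. We consider two architectures.

- *Re-quantization* [1]: all $A^{(t)}$ equal one Gaussian matrix.
- *Fresh sampling* [4]: the $A^{(t)}$ are independent Gaussian matrices.

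Let $\mathcal E$ be the infimum of all $\varepsilon$ for which some scheme satisfies $P(\|\hat x-x\|\le\varepsilon)\ge1/2$ for every $x\in\mathcal X$. The probability covers both the matrices and the scheme.

We use two standard facts. First, $q$ affine functions on a space of dimension $j$ produce at most $\sum_{i\le j}\binom qi$ sign vectors. Second, consider the condition
$$
\|Au\|_1\ge\tfrac m2\|u\|,\qquad \|Au\|\le2\sqrt m\,\|u\|.\tag{2}
$$
A Gaussian matrix satisfies (2) on a fixed subspace of dimension at most $3K$, except with probability $e^{CK-cm}$ (see [17, Lemma 2.1] and [18]). Here $C$ and $c$ are absolute constants. Call $A$ *regular* if (2) holds for all $3K$-sparse $u$. By a union bound, a Gaussian matrix with $m\ge CKL$ is regular with probability at least $1-e^{-cm}$, after adjusting the constants.

## III. Limits of Adaptive Quantization: Analysis

Our main result is the following lower bound.

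**Theorem 1.** *For each $\gamma\in(0,1)$ there is $c>0$ with the following property. Suppose that*
$$
K\ge2\min\{T,L\},\qquad D\le m\le K^{1-\gamma}n^\gamma.\tag{3}
$$
*Let $A^{(1)},\dots,A^{(T)}$ be Gaussian matrices with arbitrary dependence between rounds. There is a distribution on $\mathcal X$, not depending on the matrices, for which the following holds with probability at least $1-\frac14e^{-cD}$ over the matrices. For every scheme, if $x$ is drawn from this distribution, then*
$$
P\left(\|\hat x-x\|\le(cD/m)^T\right)\le\tfrac14e^{-cD}.
$$

The next theorem shows that this rate is attained.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $n,K,m,T$.*

*(a) If every $A^{(t)}$ is regular, the scheme of Section V satisfies, for each $x\in\mathcal X$,*
$$
P\left(\|\hat x-x\|>(CD/m)^T\right)\le e^{-DT}.
$$

*(b) The same bound holds under fresh sampling without the regularity assumption, when the probability also covers the matrices.*

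*(c) If every $A^{(t)}$ is regular, some deterministic scheme has error at most $(CD'/m)^T$ for all $x\in\mathcal X$ simultaneously, where $D'=D+K\ln(em/K)$.*

Together the two theorems give the minimax error.

**Corollary 1.** *Assume (3). Under fresh sampling, and under re-quantization with $m\ge CKL$,*
$$
(cD/m)^T\le\mathcal E\le(CD/m)^T .
$$
*Equivalently, the total number of bits satisfies $mT\asymp(KL+KT)\,\mathcal E^{-1/T}$, with constants depending only on $\gamma$.*

*Remark 1:* Counting arguments give only $mT\gtrsim KL+KT\mathcal E^{-1/T}$ for small $\mathcal E$. Corollary 1 shows that the support term $KL$ is also multiplied by $\mathcal E^{-1/T}$. For $T=1$, the factor $\ln(n/K)$ in the Gaussian error bounds is therefore necessary, even if the thresholds are tailored to the matrix. For $T\approx\sqrt L$, the optimal contraction is $K\sqrt L/m$, which differs from both $K/m$ and $KL/m$ by a factor $\sqrt L$.

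*Remark 2:* Theorem 1 limits how well the thresholds recommended in [1] can be approached. Suppose $A$ is regular and a scheme finds $\tau$ with $\|\tau-Ax\|\le\epsilon$. By (2), the point $\hat x\in\mathcal X$ minimizing $\|\tau-A\hat x\|$ has error at most $4\epsilon/\sqrt m$. Under (3), $T$ rounds therefore cannot reliably bring the deviation below $\frac14\sqrt m\,(cD/m)^T$.

*Remark 3:* The uniform bound in Theorem 2(c) is optimal in the range (3) whenever $\ln(m/K)=O(1+L/T)$. This includes every fixed $T$. With the batch size $m=CKL$ of [4], its contraction per round is $O(1/T+\ln(eL)/L)$, compared with the constant contraction proved there.

## IV. Proof of Theorem 1

Put $\beta=(1-\gamma)/25$. We choose $\alpha>0$ small in terms of $\gamma$, and then $C_0$ large in terms of $\gamma$ and $\alpha$. Since the signal will be random, it suffices to treat deterministic schemes.

### A. The Counting Regime

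Suppose that $L\le C_0T$, so that $D\le(1+C_0)K$. Here the classical argument [5]–[7] suffices. Draw $x$ uniformly from the unit ball on the first $K$ coordinates. Each round has at most $(em/K)^K$ possible answers, and each output is within $\varepsilon$ of $x$ with probability at most $\varepsilon^K$. For $\varepsilon=(K/(e^4m))^T$, the success probability is at most $e^{-3KT}\le\frac14e^{-K}$. This argument applies to arbitrary matrices.

### B. The Hard Signals

From now on $L>C_0T$, and hence $K\ge2T$. Define
$$
k=\Big\lfloor\frac K{2T}\Big\rfloor,\quad N=\Big\lfloor\frac nK\Big\rfloor,\quad H=k\ln N,\quad \Phi=\beta H,\quad w=\frac{\alpha H}{m}.
$$
The choice of $C_0$ makes $N$, $\Phi$ and $(\ln N)/T$ as large as needed. From (3) we obtain
$$
D/16\le H\le m\le8HN^\gamma,\qquad 1/N\le w\le\alpha.\tag{4}
$$
Let $s=\lfloor T/\ln(1/w)\rfloor$ and $d=T+s+1$. Then $d\le2T$.

Take $dk$ disjoint blocks of $N$ coordinates, and assign $k$ blocks to each *level* $l=1,\dots,d$. Let $\mathcal C_l$ consist of the vectors with one entry $k^{-1/2}$ in each block of level $l$ and zeros elsewhere. These are unit vectors, and $|\mathcal C_l|=e^H$. Set
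$$
\mathcal Z_0=\{0\},\qquad \mathcal Z_l=\mathcal C_l+w\mathcal Z_{l-1}.
$$
The hard signal is $x=z/2$, where $z$ is uniform on $\mathcal Z_d$. It belongs to $\mathcal X$.

### C. What One Round Can Reveal

Fix one Gaussian matrix $A$ with rows $a_i^T$. We write $A_J$ for the submatrix with rows in $J$. The symbols $P_h$ and $E_h$ refer to a uniform $h\in\mathcal C_l$, with $A$ held fixed.

The thresholds may depend on $A$, so we need estimates that hold for all thresholds at once. The first lemma has a failure probability small enough for this purpose. Put $\ell=\lceil N^{(1+\gamma)/2}\rceil$. For a Borel set $B\subset\mathbb R^m$, define
$$
\pi(B)=\sup\{P(y+\sigma g\in B):y\in\mathbb R^m,\ 1/2\le\sigma^2\le1\},\qquad g\sim N(0,I_m).
$$

**Lemma 1.** *Fix $l$ and $B$. With probability at least $1-e^{-k\ell}$ over the columns of level $l$,*
$$
P_h(Ah\in B)\le e^k\pi(B)+e^{-5\Phi}.\tag{5}
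$$

*Proof.* Draw $h_1,\dots,h_\ell$ independently from $\mathcal C_l$. Reveal them in order, together with the columns that they use.

Given the past, the probability that more than half of the columns of $h_j$ have already appeared is at most $\epsilon_0=(4\ell/N)^{k/2}$. Otherwise $Ah_j$ has the conditional law of $y+\sigma g$ with $1/2\le\sigma^2\le1$. Therefore
$$
E_A\big[P_h(Ah\in B)^\ell\big]=P(Ah_1,\dots,Ah_\ell\in B)\le(\pi(B)+\epsilon_0)^\ell .
$$
Apply Markov's inequality, and note that $e^k\epsilon_0\le N^{-(1-\gamma)k/5}=e^{-5\Phi}$ for large $N$. ∎

For $\tau\in\mathbb R^m$, set $R=w^{-1/2}$ and define
$$
\Pi_l(\tau)=\#\{\operatorname{sign}(Az-\tau):z\in\mathcal Z_l\},\quad I(\tau)=\{i:|\tau_i|\le R\},\quad \tau_h=\frac{\tau-Ah}{w}.
$$
Applying $\tau$ to $h+wz'$ is the same as applying $\tau_h$ to $z'$. In particular, $\Pi_{l-1}(\tau_h)\le\Pi_l(\tau)$ for $h\in\mathcal C_l$. Call $\tau$ *$l$-weak* if
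$$
\Pi_l(\tau)\le e^\Phi\quad\text{and}\quad |I(\tau)|\le5m\sqrt w+H.
$$
The next lemma says that descending one level usually makes any thresholds weak. Descending a second level makes them almost uninformative.

**Lemma 2.** *There is an absolute constant $C_2$ such that, with probability at least $1-2e^{-H}$, the following hold for all $1\le l\le d$ and all $\tau\in\mathbb R^m$.*

*(i) $P_h(\tau_h\text{ is not }(l-1)\text{-weak})\le e^{-3\Phi}$.*

*(ii) If $\tau$ is $l$-weak, then $E_h\Pi_{l-1}(\tau_h)\le e^{\Phi'}$, where $\Phi'=3k+C_2w^{1/4}H$.*

*Proof. Step 1: norms on subsets of rows.* For $J\subset[m]$, let
$$
r_{l,J}=2\max\{\|A_Jh\|:h\in\mathcal C_1\cup\dots\cup\mathcal C_l\},\qquad r_{0,J}=0,\qquad r_J=r_{d,J}.
$$
Then $\|A_Jz\|\le r_{l,J}\le r_J$ for $z\in\mathcal Z_l$. Since $Ee^{\|A_Jh\|^2/4}=2^{|J|/2}$,
$$
E\sum_J(w/2)^{|J|}e^{r_J^2/16}\le de^H(1+w)^m\le e^{3H}.
$$
With probability at least $1-e^{-H}$, the sum is thus at most $e^{4H}$. On this event, Hölder's inequality with exponents $1/\theta$ and $1/(1-\theta)$ gives
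$$
\sum_{J\subset I}\Big(\frac{\lambda w}2\Big)^{|J|}e^{\theta r_J^2/16}
\le e^{4\theta H}\Big(1+\frac{\lambda^{1/(1-\theta)}w}{2}\Big)^{|I|}
\le e^{4\theta H+(\lambda+\lambda^2)w|I|}\tag{6}
$$
for all $I\subset[m]$, $\lambda>0$ and $0<\theta\le1/2$.

Let $\mathcal J=\{J:R^2|J|\le r_J^2\}$. Take $\theta=w^{1/4}$ and $\lambda=w$ in (6). Since $e^{-\theta R^2/16}\le w^2/2$ for small $w$,
$$
|\mathcal J|\le\sum_Je^{-\theta R^2|J|/16}e^{\theta r_J^2/16}\le e^{5w^{1/4}H}.\tag{7}
$$

*Step 2: reduction to a finite family.* Fix $l$ and $\tau$, and put $I=I(\tau)$. Round each $\tau_i$, $i\in I$, toward zero to a multiple $\tilde\tau_i$ of $w$. For $y\in\mathbb R^m$, define
$$
v_i(y)=\frac{\tilde\tau_i-y_i}{w}\quad(i\in I),\qquad
F(y)=\#\{J\subset I:\|v_J(y)\|\le r_{l-1,J}+\sqrt{|J|}\}.
$$

A sign vector $\operatorname{sign}(Az-\tau)$ is determined by the rows where it differs from $\operatorname{sign}(-\tau)$. Each such row has $|\tau_i|\le|a_i^Tz|$. Hence, as $z$ ranges over $\mathcal Z_l$, at most $|\mathcal J|$ sign vectors occur on the rows outside $I$.

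On the rows in $I$, apply the same observation to $\tau_h$ and $z'\in\mathcal Z_{l-1}$. Since $|v_i(Ah)-(\tau_h)_i|\le1$, at most $F(Ah)$ sign vectors occur there. Consequently,
$$
\Pi_{l-1}(\tau_h)\le e^{5w^{1/4}H}F(Ah).\tag{8}
$$

Define the sets
$$
B_u=\{y:F(y)\ge u\},\quad u=1,\dots,2^m,
$$
$$
B_0=\big\{y:\#\{i\in I:|v_i(y)|\le2R\}\ge5m\sqrt w+H/2\big\}.
$$
As $\tau$ varies, at most $(2R/w+2)^m(2^m+1)\le w^{-2m}\le N^{2m}$ such sets arise. They depend only on columns of levels below $l$. We may therefore condition on those columns and apply Lemma 1.

By (4), $k\ell\ge4m\ln N$ for large $N$. So (5) holds for all these sets at all levels, except with probability $dN^{-2m}\le e^{-H}$. We assume this event and that of Step 1 from now on.

*Step 3: Gaussian estimates.* Let $y=y_0+\sigma g$ with $\sigma^2\ge1/2$. The variables $v_i(y)$ are independent and have densities at most $w/\sqrt\pi$. Each lies in $[-2R,2R]$ with probability at most $3\sqrt w$. If $M$ counts those that do, then $E2^M\le e^{3m\sqrt w}$. Hence
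$$
\pi(B_0)\le2^{-H/2}\le e^{-5\Phi}.\tag{9}
$$

Next consider $F^4$. If four sets counted by $F$ have union $J$, then $\|v_J\|^2\le8r_J^2+8|J|$. There are $15^{|J|}$ quadruples with union $J$. For $0<\theta\le1/2$, it follows that
$$
F^4\le\sum_{J\subset I}e^{\theta r_J^2/16}\prod_{i\in J}15\,e^{\theta/16-\theta v_i^2/128}.
$$
Each factor in the product has expectation at most $15e^{1/32}w\sqrt{128/\theta}\le180w/\sqrt\theta$. Applying (6) with $\lambda=360/\sqrt\theta$ gives
$$
\pi(B_u)\le u^{-4}\exp\big(4\theta H+C_1w|I|/\theta\big),\qquad u\ge1,\tag{10}
$$
where $C_1=2\cdot360^2$.

*Step 4: proof of (i).* Take $\theta=\sqrt\alpha$ in (10), and use $w|I|\le\alpha H$. Our constants ensure that $k+(C_1+24)\alpha^{1/4}H\le\Phi/2$. By (5) and (8),
$$
P_h\big(\Pi_{l-1}(\tau_h)>e^\Phi\big)\le e^{-7\Phi/2}+e^{-5\Phi}.
$$

A row of $I(\tau_h)\setminus I$ has $|a_i^Th|\ge R/2$. Every subset of $I(\tau_h)\setminus I$ therefore belongs to $\mathcal J$, and (7) gives $|I(\tau_h)\setminus I|\le H/2$.

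A row of $I(\tau_h)\cap I$ has $|v_i(Ah)|\le2R$. Thus $|I(\tau_h)|>5m\sqrt w+H$ implies $Ah\in B_0$. By (5) and (9), this has probability at most $e^{-9\Phi/2}+e^{-5\Phi}$. The two probabilities add up to at most $e^{-3\Phi}$.

*Step 5: proof of (ii).* If $\tau$ is $l$-weak, then $w|I|\le2\sqrt wH$ and $\Pi_{l-1}(\tau_h)\le e^\Phi$. Take $\theta=w^{1/4}$ in (10), and sum (5) over $1\le u\le\lceil e^\Phi\rceil$. This gives
$$
E_h\min\{F(Ah),e^\Phi\}\le2e^{k+(4+2C_1)w^{1/4}H}+2e^{-4\Phi}.
$$
Together with (8), this proves (ii) with $C_2=2C_1+9$. ∎

### D. Eliminating the Rounds

With probability at least $1-2Te^{-H}\ge1-\frac14e^{-H/2}$, Lemma 2 holds for every $A^{(t)}$. Fix such matrices. Weakness of a threshold vector will always refer to the matrix of its own round.

Say that a scheme *decodes* $z\in\mathcal Z_l$ if its error on $z$ is at most $w^{l-1}/2$. Let $G(t,l)$ be the largest fraction of $\mathcal Z_l$ decoded by a scheme that uses the last $t$ matrices. Let $G^*(t,l)$ be the same maximum over schemes whose first threshold vector is $l$-weak, or zero if there are none.

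Restricting a scheme to $h+w\mathcal Z_{l-1}$, then translating and rescaling, gives a scheme for $\mathcal Z_{l-1}$. With $\eta=e^{-\Phi}$, we claim that for $l\ge1$,
$$
G(0,l)\le\eta^{5l},\qquad G^*(1,l)\le\eta^{5l-1},\tag{11}
$$
$$
G(t,l)\le G^*(t,l-1)+\eta^3G(t,l-1)\qquad(t\ge1),\tag{12}
$$
$$
G^*(t,l)\le e^{\Phi'}G^*(t-1,l-1)+\eta\,G(t-1,l-1)\qquad(t\ge2).\tag{13}
$$

For (11), note that a fixed output confines each of the $l$ codewords of a decoded signal to a ball of radius $1/2$. Two codewords in such a ball agree in at least $k/2$ blocks. The ball therefore contains at most a fraction $2^kN^{-k/2}\le\eta^5$ of the codebook. This gives the first bound. The second follows because a weak round has at most $e^\Phi$ answers.

Inequality (12) follows by conditioning on $h\in\mathcal C_l$ and applying Lemma 2(i) to the first thresholds.

For (13), let $\tau$ be the first threshold vector. At most $e^\Phi$ answers $b$ occur on $\mathcal Z_l$, and each determines a second threshold vector $\tau(b)$. Call $h\in\mathcal C_l$ *bad* if some $(\tau(b))_h$ is not $(l-1)$-weak. By Lemma 2(i), at most a fraction $\eta^2$ of all $h$ are bad.

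On $h+w\mathcal Z_{l-1}$, exactly $\Pi_{l-1}(\tau_h)$ answers occur, and each is followed by a scheme with $t-1$ rounds. If $h$ is good, each continuation decodes at most a fraction $G^*(t-1,l-1)$ of this set. By Lemma 2(ii), the good $h$ contribute at most $e^{\Phi'}G^*(t-1,l-1)$. The bad $h$ contribute at most $\eta^2e^\Phi G(t-1,l-1)$. This proves (13).

Put $Q=e^{\Phi'}+2$. For all $t\ge1$ and $l\ge0$, we have
$$
G^*(t,l)\le Q^t\eta^{\,l-t+1},\qquad G(t,l)\le2Q^t\eta^{\,l-t}.
$$
These bounds are trivial for $l=0$. They follow for larger $l$ by induction from (11)–(13), since $2\eta^2\le1$. In particular,
$$
G(T,d)\le\exp\big(5kT+C_2w^{1/4}HT-(s+1)\Phi\big).
$$
The choice of $C_0$ gives $5kT\le\Phi/4$. Since $T\le(s+1)\ln(1/w)$, the choice of $\alpha$ gives $C_2w^{1/4}HT\le(s+1)\Phi/4$. Hence $G(T,d)\le e^{-\Phi/2}\le\frac14e^{-\Phi/4}$.

If $z$ is not decoded, the error on $x=z/2$ exceeds
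$$
w^{T+s}/4\ge(w/(4e))^T,
$$
because $w^s\ge e^{-T}$. Finally, (4) gives $w\ge\alpha D/(16m)$ and $\Phi\ge\beta D/16$. This completes the proof of Theorem 1. ∎

## V. Quantization Design: An Adaptive Method

### A. The Scheme

As in [1], we center the thresholds at the current estimate and add a dither. The estimate and the dither scale are now obtained from a high moment taken over all surviving supports. The dither is heavy-tailed, so that the scheme also makes progress when the true support is atypical.

Fix $p\ge K$ and a family $\mathcal S_0$ of $K$-element supports, one of which contains the support of $x$. For Theorem 2, $\mathcal S_0$ consists of all such supports. Let $\mathcal F_{t,S}$ be the set of vectors in the unit ball of $\mathbb R^S$ that agree with the first $t$ rounds. Define
$$
\mathcal S_t=\{S\in\mathcal S_0:\mathcal F_{t,S}\ne\emptyset\},\quad
d_{t,S}(v)=\sup_{z\in\mathcal F_{t,S}}\|z-v\|,\quad
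\Psi_t(v)=\sum_{S\in\mathcal S_t}d_{t,S}(v)^p .
$$
We set $d_{t,S}=0$ if $\mathcal F_{t,S}$ is empty.

**Adaptive quantization with Cauchy dithers**

1. Start with $t=0$, $\hat x^{(0)}=0$ and $\xi_0=1$.
2. Draw $\delta\in\mathbb R^m$ with independent standard Cauchy entries. Quantize with $\tau^{(t+1)}=A^{(t+1)}\hat x^{(t)}+\xi_t\delta$, and increase $t$ by one.
3. Let $\hat x^{(t)}$ minimize $\Psi_t$ over $\mathcal X$, and set $\xi_t=(\Psi_t(\hat x^{(t)})/|\mathcal S_t|)^{1/p}$.
4. If $t=T$ or $\xi_t=0$, output $\hat x^{(t)}$. Otherwise return to Step 2.

The initial values in Step 1 satisfy the rule in Step 3. If $\xi_t=0$, the signal has been found exactly. In all cases,
$$
\|\hat x^{(t)}-x\|^p\le\Psi_t(\hat x^{(t)})\le\Psi_t(x).\tag{14}
$$

### B. Proof of Theorem 2

In this subsection, $C$ and $c$ denote absolute constants that may change between lines. We first show that one round cuts all segments of a given length in a ball.

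**Lemma 3.** *Let $V$ be a subspace of dimension at most $3K$ on which $A$ satisfies (2). Let $\hat x,x_0\in V$, $r>0$ and $\Lambda\ge\max\{1,r,\|x_0-\hat x\|\}$. Put $\tau=A\hat x+\delta$, with $\delta$ as in Step 2. Except with probability $\exp(CK-cmr/\Lambda^2)$, any two points $u,u'\in V$ that lie within $r$ of $x_0$ and satisfy $\|u-u'\|=r/2$ receive different sign vectors.*

*Proof.* Call row $i$ *eligible* if $|a_i^T(x_0-\hat x)|\le32\Lambda$. For such a row, the density of $\tau_i$ is at least $2^{-14}\Lambda^{-2}$ on the interval $W_i=a_i^Tx_0+[-32r,32r]$. We may therefore generate the thresholds as follows. Each eligible row is *selected* independently with probability $q=r/(256\Lambda^2)$, and a selected threshold is uniform on $W_i$. The other thresholds follow the remaining part of their law.

Let $v\in V$. By (2) and the Cauchy–Schwarz inequality, at least $m/64$ rows have $|a_i^Tv|\ge\|v\|/4$. Also, at most $m/256$ rows have $|a_i^Tv|>32\|v\|$. Apply the first fact to $u-u'$, and the second to $x_0-\hat x$, $u-x_0$ and $u'-x_0$. We find at least $m/256$ eligible rows for which $a_i^Tu$ and $a_i^Tu'$ lie in $W_i$ and differ by at least $r/8$.

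Let $Z(u,u')$ count the selected thresholds that separate $u$ from $u'$. It is a sum of independent indicators with mean at least $\nu=2^{-17}mq$. We may assume $\nu\ge8$, since the lemma is trivial otherwise. Let $Z'$ be the count for an independent copy of the selections and thresholds. Chebyshev's inequality gives
$$
P(\exists u,u':Z=0)\le2P(\exists u,u':Z=0,\ Z'\ge\nu/2).
$$

Condition on both copies, and swap them independently in each row with probability $1/2$. This preserves their joint law. For a given set of separating thresholds, the event on the right has probability at most $2^{-\nu/2}$.

If $M$ thresholds are selected in the two copies together, the number of possible separating sets is at most
$$
\Big(\sum_{j\le3K}\binom Mj\Big)^2\le\theta^{-6K}(1+3\theta)^M,\qquad0<\theta\le1.
$$
For $\theta=2^{-23}$, we have $E(1+3\theta)^M\le e^{6\theta mq}\le e^{\nu/10}$. The probability in question is thus at most $2^{138K+1}e^{-\nu/5}$. ∎

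We will use the following elementary fact. If $Y\ge0$ and $P(Y>s)\le e^{Cp-cms}$ for all $s>0$, then $EY^p\le(C'p/m)^p$.

*Proof of (a).* Condition on the first $t$ rounds, and rescale so that $\xi_t=1$. Write $\hat x=\hat x^{(t)}$ and
$$
\rho=\max\{1,\|x-\hat x\|\},\qquad\rho_S=\max\{1,d_{t,S}(\hat x)\}.
$$
We have $\Psi_t(x)\ge\Psi_t(\hat x)=|\mathcal S_t|$. Also, $\|x-\hat x\|\le d_{t,S}(x)+d_{t,S}(\hat x)$ for every $S\in\mathcal S_t$. Minkowski's inequality and the definition of $\rho_S$ give
$$
\rho^p\le2^p\,\frac{\Psi_t(x)}{|\mathcal S_t|},\qquad\sum_{S\in\mathcal S_t}\rho_S^p\le2|\mathcal S_t|.\tag{15}
$$

We claim that for every $S\in\mathcal S_t$ and $s>0$,
$$
P\big(d_{t+1,S}(x)>s\rho\rho_S\big)\le e^{CK-cms}.\tag{16}
$$
On this event, some $z\in\mathcal F_{t,S}$ with $\|z-x\|>s\rho\rho_S$ receives the same new bits as $x$. By convexity, so does the whole segment between them. Let $V$ be the coordinate subspace determined by $S$ and the supports of $x$ and $\hat x$. There are two cases.

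- If $\rho\le2\rho_S$, then $\|z-x\|\le3\rho_S$, so we may assume $s\rho<3$. Apply Lemma 3 with $x_0=x$, $r=s\rho^2/2$ and $\Lambda=2\rho$ to the piece of the segment of length $r/2$ that starts at $x$. Here $r/\Lambda^2=s/8$.
- If $\rho>2\rho_S$, then $\rho_S<\|z-x\|\le2\rho$, so we may assume $s\rho_S<2$. Apply Lemma 3 with $x_0=\hat x$ and $r=\Lambda=2\rho_S$ to the piece of length $\rho_S$ that starts at $z$. Here $r/\Lambda^2>s/4$.

This proves (16). Since $p\ge K$, it follows from (15) and (16) that
$$
E\Psi_{t+1}(x)\le(Cp/m)^p\rho^p\sum_{S\in\mathcal S_t}\rho_S^p\le(C'p/m)^p\,\Psi_t(x).
$$
We have $\Psi_0(x)\le2^p|\mathcal S_0|$. Iterating and using (14), we obtain
$$
E\|\hat x^{(T)}-x\|^p\le|\mathcal S_0|\,(Cp/m)^{pT}.\tag{17}
$$
Choose $p=D$. Then $|\mathcal S_0|\le e^{KL}\le e^{pT}$, and Markov's inequality proves (a).

*Proof of (b).* The subspace $V$ is independent of the new matrix. Condition (2) therefore fails on $V$ with probability at most $e^{CK-cm}$. Since $r/\Lambda^2\le1$, this term can be absorbed into the bound of Lemma 3. The rest of the proof of (a) is unchanged.

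*Proof of (c).* Take $p=D'$, and define
$$
\Gamma_t=\sum_{S,S'\in\mathcal S_t}\sup\{\|z-z'\|^p:z\in\mathcal F_{t,S},\ z'\in\mathcal F_{t,S'}\}.
$$
Fixing one $z$ for each $S$ shows that $\Gamma_t\ge|\mathcal S_t|\Psi_t(\hat x^{(t)})=|\mathcal S_t|^2\xi_t^p$.

Again rescale so that $\xi_t=1$. Let $Y_{S,S'}$ be the supremum of $\|z-z'\|$ over those $z\in\mathcal F_{t,S}$ and $z'\in\mathcal F_{t,S'}$ that receive the same new bits. Whatever the answer is, $\Gamma_{t+1}\le\sum_{S,S'}Y_{S,S'}^p$.

Suppose that $\rho_S\le\rho_{S'}$. The event $Y_{S,S'}>s\rho_S\rho_{S'}$ is empty unless $s\rho_S<2$. Put $r=s\rho_S^2$, and take an $r/2$-net of $\mathcal F_{t,S}$ with at most $(1+4/s)^K$ points. On this event, an uncut segment of length $r/2$ lies within $r$ of a net point. Applying Lemma 3 at each net point with $\Lambda=2\rho_S$ gives
$$
P(Y_{S,S'}>s\rho_S\rho_{S'})\le(1+4/s)^Ke^{CK-cms}.
$$
For $s\ge K/m$, the right side is at most $e^{C'p-cms}$, because $p\ge K\ln(em/K)$. For smaller $s$ that bound is trivial. Hence, by (15),
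$$
E\sum_{S,S'}Y_{S,S'}^p\le(Cp/m)^p\,4|\mathcal S_t|^2\le(C'p/m)^p\,\Gamma_t .
$$

For each history, fix a dither for which the sum is at most its expectation. This defines a deterministic scheme. Since $\Gamma_0\le2^pe^{2KL}$, inequality (14) gives
$$
\|\hat x^{(T)}-x\|^p\le\Gamma_T\le(Cp/m)^{pT}
$$
for every $x\in\mathcal X$. ∎

## VI. An Example with a Designed Matrix

Theorem 1 cannot be extended to all matrices. To see this, we combine Gaussian rows with rows that identify the support, following [7] and [19].

**Proposition 1.** *Let $n\ge2$ and $m\ge CK^2\ln n$. There are one $m\times n$ matrix and a re-quantization scheme such that, for each $x\in\mathcal X$,*
$$
P\big(\|\hat x-x\|>(CK/m)^T\big)\le e^{-KT}.
$$

*Proof.* By [7, Theorem 3], there is a matrix $M$ with $O(K^2\ln n)$ rows such that the three-valued signs of $Mx$ determine the support of every $K$-sparse $x$. Stack $M$, $-M$ and a regular matrix with at least $m/2$ rows.

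In the first round, use zero thresholds on the first two parts. This reveals a fixed $K$-element set $S_0$ containing the support. On the regular part, run the scheme of Section V with $p=K$ and $\mathcal S_0=\{S_0\}$. This is possible because its first thresholds do not depend on $\mathcal S_0$. The result follows from (17) and Markov's inequality. ∎

By Section IV-A, no matrix does better, up to a factor $C^T$. Where Corollary 1 and Proposition 1 both apply, Gaussian sampling therefore multiplies the optimal error by $(1+L/T)^T$, up to a factor $C^{\pm T}$.

## VII. Conclusion

We determined how far the adaptive quantization of [1] can be improved with Gaussian matrices. In the range of Corollary 1, the best contraction per round is given by (1). The cost of the unknown support is spread over the rounds, and it becomes negligible only when $T$ reaches the order of $\ln(n/K)$.

Several cases remain open. We do not have the lower bound beyond the range (3), or a matching upper bound for re-quantizing a Gaussian matrix with $D\le m<CKL$. We also do not know whether deterministic schemes need the extra term in Theorem 2(c), or whether the optimal rate can be reached in polynomial time.
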